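# Stabilization Entropy versus Data Rate for Continuous-Time Switched Linear Systems with Unknown Switching Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stabilization entropy of a system is the growth rate of the number of open-loop inputs needed to stabilize it. We ask whether it measures the minimal data rate for switched linear systems with unknown switching signal and no bound on the input amplitude. First, we compute the entropy. For any shift-invariant class of signals and all decay rates but at most one, it is either infinite or equal to its worst-case value for a *known* signal. Then, we consider systems that a homogeneous mode-dependent feedback stabilizes exponentially under arbitrary switching, and decay rates below that of the feedback. Their entropy stays bounded as the average dwell time $\tau_a$ tends to zero. In contrast, if two switches may occur in quick succession, the worst-case minimal data rate has order $1/\tau_a$. If a causal controller is charged only for the number of inputs it can produce, the worst-case order is $\min\{1/\tau_a,\log(1/\tau_d)\}$, where $\tau_d\le\tau_a$ is the absolute dwell time. We also give a planar system that has finite entropy under arbitrary switching but cannot be stabilized at any finite data rate.

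## I. Introduction

The information needed to stabilize a system is commonly measured in two ways. The *minimal data rate* is the least number of bits per unit of time that a coder must send to a controller. The *stabilization entropy* is the exponential growth rate of the smallest list of open-loop inputs that contains a suitable input for every situation. For stabilizable linear time-invariant (LTI) systems, both are given by the same expression in the eigenvalues [5], [13].

For Switched Linear Systems (SLSs) whose mode is available to the controller, Berger and Jungers [2] expressed the minimal data rate as a worst-case rate of volume growth. When the mode must also cross the channel, sufficient conditions were obtained in [11], [16], [17], using both an absolute dwell time and an Average Dwell Time (ADT). Berger and Jungers [1] then showed that an ADT $\tau_a>0$ alone is enough for a stabilizable SLS, with a data rate that grows like $1/\tau_a$. They also showed that no finite rate stabilizes $\dot x=\pm u$ under arbitrary switching.

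The proof of this last fact never uses causality: it defeats every finite list of inputs. Accordingly, [1] speaks of *infinite stabilization entropy*, and uses the term informally for the absence of a finite data rate. This suggests a question. *What is the stabilization entropy of an SLS with unknown switching signal, and does it account for the growth of the data rate under fast switching?*

Our first contribution is a formula for the entropy. For every shift-invariant class of signals, and every decay rate below the threshold at which the entropy becomes infinite, it equals the worst-case volume growth rate. Thus one list of inputs can serve all signals at once, with the same exponential size as a list designed for the single worst signal. We also characterize the threshold under arbitrary switching.

Our second contribution is to determine how far causal controllers can be from this value. We consider SLSs that a mode-dependent feedback stabilizes exponentially under arbitrary switching, and decay rates below that of the feedback. Besides the data rate, we study the *counting rate*, which is the growth rate of the number of inputs that a coder–controller can actually produce. Let $\tau_d\le\tau_a$ be the absolute dwell time, and let the ADT condition allow a burst of two switches. The worst-case orders as $\tau_a\to0$ are then as follows.

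| Entropy | Counting rate | Data rate |
|---|---|---|
| $1$ | $\min\{1/\tau_a,\ \log(1/\tau_d)\}$ | $1/\tau_a$ |

The upper bounds hold for all such systems, with the bound $O(1/\tau_a)$ coming from [1]. One planar system attains all three orders. As in [1], inputs are not bounded in amplitude.

Section II gives the definitions and Section III states the results. The entropy formula is proved in Section IV. Section V describes the coder–controller with logarithmic counting rate, and Section VI proves the lower bounds. Section VII treats a numerical example.

*Notation.* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $\mathbb B$ is the closed unit ball of $\mathbb R^d$. For $F\in\mathbb R^{d\times d}$ with singular values $s_1,\dots,s_d$, we let $V(F)=\prod_i\max\{1,s_i\}$. In the plane, $\mathbf e_1,\mathbf e_2$ is the standard basis and $J$ is the rotation by $\pi/2$. Inputs are locally integrable, and are identified if they agree almost everywhere. We set $\log_2(1/0)=\infty$.

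## II. Problem formulation

### A. Switched linear systems

We study the system
$$\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad x(0)\in K, \tag{1}$$
with $x(t)\in\mathbb R^d$, $u(t)\in\mathbb R^c$ and $\sigma(t)\in\{1,\dots,N\}$. The set $K$ is a compact neighborhood of the origin. Switching signals are right-continuous and have finitely many switches in bounded intervals. We write $N_\sigma(t,s)$ for the number of switches in $[s,t)$, $\Phi_\sigma(t)$ for the transition matrix from $0$ to $t$ without input, and $\nu=\max_i\|A_i\|$.

The signal ranges over a nonempty class $\mathcal S$ that is *shift-invariant*: if $\sigma\in\mathcal S$ and $s\ge0$, then $\sigma(s+\cdot)\in\mathcal S$. *Arbitrary switching* means that $\mathcal S$ contains all signals. The class $\mathcal S(\tau_a,N_0,\tau_d)$ consists of the signals whose switches are at least $\tau_d\ge0$ apart and that satisfy the ADT condition [7]
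$$N_\sigma(t,s)\le N_0+(t-s)/\tau_a\qquad\forall\,t\ge s\ge0 .$$
The setting of [1] is $\tau_d=0$. Some of our results use the stabilizability hypothesis of that paper.

**Assumption 1.** There are a feedback $\varphi(\xi,i)$, positively homogeneous in $\xi$ with $\|\varphi(\xi,i)\|\le L\|\xi\|$, and constants $D\ge1$, $\mu_1\ge0$, $\mu_2>0$ with the following property. For every switching signal, the solutions of (1) with $u=\varphi(x,\sigma)$ exist and satisfy
$$\|x(t)\|\le D\|x(0)\|\,e^{\mu_1N_\sigma(t,0)-\mu_2t}\qquad\forall\,t\ge0.$$

When $\mu_1=0$, the feedback stabilizes the system under arbitrary switching.

### B. Coder–controllers and their rates

A *coder–controller* has a sampling period $\tau_s>0$ and finite alphabets $\mathcal E_0,\mathcal E_1,\dots$ At time $j\tau_s$, the coder selects a symbol of $\mathcal E_j$ as a function of the samples of $x$ and $\sigma$ taken so far. From the symbols received so far, the controller selects the input on $[j\tau_s,(j+1)\tau_s)$. This loop is *causal*: the input on $[0,t)$, and hence $x(t)$, depends only on $x(0)$ and $\sigma|_{[0,t)}$.

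The coder–controller *stabilizes* (1) *with decay rate* $\lambda>0$ if, for some class-$\mathcal K$ function $g$,
$$\|x(t)\|\le g(\|x(0)\|)\,e^{-\lambda t}\qquad\forall\,t\ge0,\ x(0)\in K,\ \sigma\in\mathcal S. \tag{2}$$
Let $\mathcal U_T$ be the set of inputs that it produces on $[0,T)$ as $(x(0),\sigma)$ ranges over $K\times\mathcal S$. Its *data rate* and its *counting rate* are, respectively,
$$\limsup_{k\to\infty}\frac1{k\tau_s}\sum_{j<k}\log_2|\mathcal E_j|\qquad\text{and}\qquad\limsup_{T\to\infty}\frac1T\log_2|\mathcal U_T| .$$
The counting rate suits event-triggered schemes. It does not charge for symbol sequences that never occur, but it does charge for information carried by the timing of events. We let $R(\lambda)$ and $R_\#(\lambda)$ be the infima of the two rates over all coder–controllers satisfying (2), with $\inf\emptyset=\infty$.

**Lemma 1** ([1]). *Let Assumption 1 hold, let $\mathcal S=\mathcal S(\tau_a,N_0,\tau_d)$, and let $0<\lambda<\mu_2-\mu_1/\tau_a$. Then $R(\lambda)<\infty$. If $\mu_1=0$ and $\tau_a\le1$, then $R(\lambda)\le C/\tau_a$, with $C$ independent of $\tau_a,N_0,\tau_d$.*

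This is read off from [1, Sec. IV] as follows. The scheme given there has a block length $T=n\tau_s$ and a quantizer with accuracy $\alpha$ and at most $\hat m_\alpha$ points. Its data rate is $(\log_2\hat m_\alpha+\log_2(n+1)+n\log_2N)/T$. The analysis there yields (2) whenever
$$De^{-\mu_2T}+e^{\nu T}\alpha+C_0e^{\nu T}\frac{T^2}{n\tau_a}<e^{-(\lambda+\mu_1/\tau_a)T},$$
where $C_0$ depends only on the matrices, $D$ and $L$. It suffices to take $T$ large, then $\alpha$ small, and then $n$ of order $1/\tau_a$.

### C. Stabilization entropy

We adapt the spanning sets of Colonius [5], leaving the overshoot constant free. A set of inputs on $[0,T)$ is *$(T,M,\lambda)$-spanning* if, for every $(x(0),\sigma)\in K\times\mathcal S$, it contains an input for which $\|x(t)\|\le Me^{-\lambda t}$ on $[0,T]$. Let $n_{\rm span}(T,M,\lambda)$ be the least size of such a set, or $\infty$ if there is no finite one. The *stabilization entropy* is
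$$h(\lambda)=\inf_{M>0}\ \limsup_{T\to\infty}\frac1T\log_2n_{\rm span}(T,M,\lambda).$$
By linearity, it does not depend on $K$. If (2) holds, then $\mathcal U_T$ is spanning with $M$ independent of $T$. Hence
$$h(\lambda)\le R_\#(\lambda)\le R(\lambda). \tag{3}$$
Finally, the *worst-case volume growth rate* is
$$H(\lambda)=\limsup_{T\to\infty}\frac1T\log_2\ \sup_{\sigma\in\mathcal S}V\big(e^{\lambda T}\Phi_\sigma(T)\big).$$
This is the exterior-power Lyapunov exponent used in [2], [3], taken for the matrices $A_i+\lambda I$ and the class $\mathcal S$. It does not involve the $B_i$.

## III. Main results

### A. Value of the entropy

**Theorem 2.** *Consider system (1) with any nonempty shift-invariant class $\mathcal S$, and let $\lambda>0$. Then $h(\lambda)\ge H(\lambda)$. If $h(\lambda')<\infty$ for some $\lambda'>\lambda$, then*
$$h(\lambda)=H(\lambda).$$

The proof is in Section IV. Since $h$ is nondecreasing, it follows that $h(\lambda)\in\{H(\lambda),\infty\}$ for all $\lambda$ but at most one. The lower bound is proved one signal at a time, so it also applies when each signal has its own list of inputs. In this sense, ignorance of the signal costs no entropy below the threshold.

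Combining Theorem 2 with Lemma 1 and (3) gives the entropy in the setting of [1].

**Corollary 3.** *Let Assumption 1 hold, let $\mathcal S=\mathcal S(\tau_a,N_0,\tau_d)$, and let $0<\lambda<\mu_2-\mu_1/\tau_a$. Then $h(\lambda)=H(\lambda)\le d(\nu+\lambda)/\ln2$.*

For instance, the system $\dot x=\pm u$ has entropy $\lambda/\ln2$ for every $\tau_a>0$, although its entropy is infinite under arbitrary switching.

### B. Arbitrary switching

A *relaxed signal* is a measurable map $p$ from $\mathbb R_{\ge0}$ to the probability simplex of $\mathbb R^N$. It defines the time-varying system $\dot x=\sum_ip_i(t)(A_ix+B_iu)$.

**Proposition 4.** *Under arbitrary switching, the following are equivalent for each $\lambda\ge0$.*

1. *$h(\lambda')<\infty$ for some $\lambda'>\lambda$.*
2. *For every relaxed signal and every initial state, $\inf_{T>0,\,u}e^{\lambda T}\|x(T)\|=0$.*

*Proof.* See the Appendix. ∎

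This condition does not guarantee a finite data rate, even together with Assumption 1.

**Example 1.** Let $d=c=2$ and $N=4$, with $A_i=A:=2I+J$ for all $i$ and
$$B_1=[\mathbf e_2,\ \mathbf e_1],\quad B_2=[\mathbf e_2,\ -\mathbf e_1],\quad B_3=[\mathbf e_1,\ \mathbf e_2],\quad B_4=[\mathbf e_1,\ -\mathbf e_2].$$
The $B_i$ are invertible, so Assumption 1 holds with $\mu_1=0$ and any $\mu_2$.

**Proposition 5.** *For Example 1 under arbitrary switching and every $\lambda>0$,*
$$h(\lambda)=(4+2\lambda)/\ln2\qquad\text{and}\qquad R_\#(\lambda)=R(\lambda)=\infty.$$

*Proof.* For any relaxed signal, the first column $b(t)$ of the input matrix lies on the segment from $\mathbf e_1$ to $\mathbf e_2$. If $\xi\ne0$, then $e^{-A^\top t}\xi$ makes a full turn during $[0,2\pi]$. It therefore spends an interval of time in the open positive quadrant, and on that interval $\xi^\top e^{-At}b(t)>0$. Thus every relaxed system is controllable on $[0,2\pi]$. Proposition 4 and Theorem 2 give $h(\lambda)=H(\lambda)=(4+2\lambda)/\ln2$.

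Now suppose that a coder–controller has finite counting rate. Fix $T>0$ and $x(0)\in K\setminus\{0\}$. Since $\mathcal U_T$ is finite, the trajectories from $x(0)$ are equicontinuous on $[0,T]$, uniformly in $\sigma$. Divide $[0,T)$ into intervals on each of which every coordinate of every such trajectory varies by at most $\|x(0)\|_\infty/3$.

We construct $\sigma$ one interval at a time. Let $[t,t')$ be the next interval, and assume that $r=\|x(t)\|_\infty\ge\|x(0)\|_\infty$. Consider the case $x_1(t)=r$. The Hobby–Rice theorem [8] states that finitely many integrable functions on an interval are all orthogonal to a common $\pm1$-valued step function. Apply it to the second coordinates of the inputs in $\mathcal U_T$ on $[t,t')$, and use mode 1 or 2 according to the sign of the step function. Whichever input is then produced,
$$x_1(t')=r+\int_t^{t'}(2x_1-x_2)\,ds\ge r,$$
because $x_1\ge2r/3$ and $x_2\le4r/3$ on the interval. The case $x_1(t)=-r$ is symmetric, and the case $|x_2(t)|=r$ is handled with modes 3 and 4.

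Hence $\|x(T)\|_\infty\ge\|x(0)\|_\infty$ for some signal. For large $T$, this contradicts (2). ∎

### C. Growth of the rates under fast switching

**Theorem 6.** *Let Assumption 1 hold with $\mu_1=0$, and let $0<\lambda<\mu_2$. There is a constant $C$ such that, for every class $\mathcal S(\tau_a,N_0,\tau_d)$ with $0\le\tau_d\le\tau_a\le1/2$,*
$$R_\#(\lambda)\le C\min\{1/\tau_a,\ \log_2(1/\tau_d)\}.$$

The first term comes from Lemma 1 and (3). The second is achieved in Section V. The next example shows that the orders in Lemma 1 and Theorem 6 cannot be improved in general.

**Example 2.** Let $d=2$, $c=1$ and $N=4$, with
$$A_1=A_2=\begin{bmatrix}47&0\\0&-1\end{bmatrix},\quad A_3=-I,\quad A_4=-I+J,\quad B_1=-B_2=\mathbf e_1,\quad B_3=B_4=0 .$$
The feedback $\varphi(x,i)=-48B_i^\top x$ gives $\|x(t)\|=e^{-t}\|x(0)\|$. So Assumption 1 holds with $D=1$, $\mu_1=0$ and $\mu_2=1$.

**Theorem 7.** *Consider Example 2 with $\mathcal S=\mathcal S(\tau_a,N_0,\tau_d)$, where $N_0\ge2$ and $0\le\tau_d\le\tau_a\le1/256$. For $0<\lambda<1$,*
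$$h(\lambda)=\frac{47+\lambda}{\ln2},\qquad R_\#(\lambda)\ge\frac1{300}\min\Big\{\frac1{\tau_a},\ \log_2\frac1{\tau_d}\Big\},\qquad R(\lambda)\ge\frac1{300\,\tau_a}.$$

The proof is in Section VI. When $\tau_d=\tau_a=\tau$, the three quantities in (3) have orders $1$, $\log(1/\tau)$ and $1/\tau$ for this system. When $\tau_d=0$, as in [1], event triggering gains at most a constant factor for it.

### D. Comparison with other works

The closest result to Theorem 2 is the data-rate formula of [2], which builds on [3]. The volume lower bound and the covering of ellipsoids used below are standard in that line of work. In [2], however, the controller knows the mode, so the inputs may depend on the signal at no cost. The new point in Theorem 2 is that one list works for a continuum of signals, including signals that reverse the sign of $B_\sigma$. We obtain it from the $\varepsilon$-net theorem [4], [6]. For a single mode, we recover the LTI expression of [5].

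Entropies of uncertain systems have been studied in discrete time. The invariance feedback entropy of [15] builds causality into its definition and equals a minimal data rate. Entropies based on spanning sets serve as lower bounds in [9], [18]. So the distinction between open-loop counting and feedback is not new. Proposition 5 and Theorems 6 and 7 determine how large the gap can be for SLSs.

The papers [1], [11], [16], [17] give sufficient rates under slow switching. To our knowledge, they have not been complemented in the literature by a logarithmic upper bound or by a sharp bound in both dwell times. Theorems 6 and 7 show that dropping the absolute dwell time, as [1] does, can raise the counting rate exponentially.

Blank symbols and timing information are studied for LTI systems in [10], [14]. Our coder uses the classical idea of integral pulse-frequency (sigma–delta) modulation, with one integrator per mode. The lower bound on $R_\#$ borrows the halving argument of online learning [12].

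## IV. Proof of the entropy formula

We prove Theorem 2. Multiplying $x$ and $u$ by $e^{\lambda t}$ replaces $A_i$ by $A_i+\lambda I$ and lowers all decay rates by $\lambda$. We may therefore assume that $\lambda=0$, and also that $K=\mathbb B$. Let $V_T=\sup_{\sigma\in\mathcal S}V(\Phi_\sigma(T))$.

### A. Lower bound

Fix $\sigma\in\mathcal S$ and $M\ge1$. If one input serves two initial states $\xi,\xi'\in\mathbb B$, then $\|\Phi_\sigma(T)(\xi-\xi')\|\le2M$. The set of states served by that input thus has width at most $2M/\max\{1,s_i\}$ along the $i$th right singular vector of $\Phi_\sigma(T)$. Comparing volumes and taking the supremum over $\sigma$ gives
$$n_{\rm span}(T,M,0)\ge\operatorname{vol}(\mathbb B)\,(2M)^{-d}\,V_T .$$
Hence $h(0)\ge H(0)$.

### B. Upper bound

We use the $\varepsilon$-net theorem, together with the bound $O(\ell f\log(2f))$ on the VC dimension of intersections of $f$ half-spaces of $\mathbb R^\ell$.

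**Lemma 8** ([4], [6]). *There is an absolute constant $c_0$ with the following property. Given a Borel probability measure on $\mathbb R^\ell$, an integer $f\ge1$ and $\varepsilon\in(0,1)$, there is a set of at most*
$$c_0\,\ell f\log_2(2f)\ \varepsilon^{-1}\log_2(2/\varepsilon)$$
*points that meets every intersection of at most $f$ closed half-spaces having measure at least $\varepsilon$.*

We will show that, in a fixed finite-dimensional space of inputs, each pair $(x(0),\sigma)$ is served by a polytope of large volume.

*Step 1: a space of inputs.* By hypothesis, $h(\lambda')<\infty$ for some $\lambda'>0$. So for every sufficiently large $T$, there are inputs $u_1,\dots,u_n$ on $[0,T)$ such that, for each $(x(0),\sigma)\in\mathbb B\times\mathcal S$, one of them gives $\|x(T)\|\le1/2$. Fix such a $T$, and let $q\ge1$.

To $w=(w_0,\dots,w_{q-1})\in(\mathbb R^n)^q$, associate the input
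$$u_w(kT+t)=\sum_{j=1}^nw_{k,j}\,u_j(t),\qquad0\le t<T,\quad0\le k<q .$$
For a given $\sigma\in\mathcal S$, the state then obeys
$$x((k+1)T)=F_k\,x(kT)+G_kw_k,$$
with matrices $F_k,G_k$ depending on $\sigma$. Shift invariance gives $V(F_k)\le V_T$. Since the $u_j$ are integrable, there is $a>0$, independent of $\sigma$, $k$ and $q$, such that $\|w_k\|_\infty\le a$ implies $\|G_kw_k\|\le1$.

*Step 2: one good input.* Fix $(x(0),\sigma)\in\mathbb B\times\mathcal S$. In block $k$, apply $2^{-k}u_j$ for a suitable $j$. By linearity and shift invariance, this yields $v\in(\mathbb R^n)^q$ with $\|v_k\|_\infty\le2^{-k}$, whose trajectory satisfies $\|x(kT)\|\le2^{-k}$ for $k\le q$.

*Step 3: many good perturbations.* Let $Q=[-a,a]^{nq}$. Define linear maps $y_k$ by $y_0=0$ and $y_{k+1}(w)=F_ky_k(w)+G_kw_k$, and let
$$P_\sigma=\{w\in Q:\ \|y_k(w)\|_\infty\le1\text{ for }1\le k\le q\}.$$
We claim that
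$$\operatorname{vol}(P_\sigma)\ge m^{-q}\operatorname{vol}(Q),\qquad\text{where }m=(3\sqrt d)^dV_T. \tag{4}$$

The set $F_k\mathbb B+\mathbb B$ lies in a box with half-sides $s_i+1$, where the $s_i$ are the singular values of $F_k$. Covering this box by cubes of half-side $1/\sqrt d$ gives a set $Z_k$ with
$$F_k\mathbb B+\mathbb B\subseteq Z_k+\mathbb B,\qquad|Z_k|\le\prod_i\big\lceil\sqrt d\,(s_i+1)\big\rceil\le m .$$
For $z\in Z_0\times\dots\times Z_{q-1}$, put $\hat y_0=0$ and $\hat y_{k+1}=F_k\hat y_k+z_k$, and let
$$E_z=\{w\in Q:\ \|y_k(w)-\hat y_k\|\le1\text{ for all }k\le q\}.$$
These compact sets cover $Q$. Indeed, if $w\in Q$ and $\|y_k(w)-\hat y_k\|\le1$, then $y_{k+1}(w)-F_k\hat y_k\in F_k\mathbb B+\mathbb B$, so a suitable $z_k$ exists.

Hence some $E_z$ has volume at least $m^{-q}\operatorname{vol}(Q)$. By linearity, $\frac12(E_z-E_z)\subseteq P_\sigma$. The Brunn–Minkowski inequality gives $\operatorname{vol}\big(\frac12(E_z-E_z)\big)\ge\operatorname{vol}(E_z)$, which proves (4).

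*Step 4: one list for all signals.* Every polytope $v+P_\sigma$ lies in the box
$$Q^+=\prod_{k=0}^{q-1}\big[-a-2^{-k},\ a+2^{-k}\big]^n,$$
which depends on neither $x(0)$ nor $\sigma$. Moreover,
$$\operatorname{vol}(Q^+)/\operatorname{vol}(Q)=\prod_{k<q}(1+2^{-k}/a)^n\le e^{2n/a}.$$
So $v+P_\sigma$ has measure at least $\varepsilon=e^{-2n/a}m^{-q}$ for the uniform distribution on $Q^+$. It is an intersection of at most $2(n+d)q$ half-spaces of $\mathbb R^{nq}$. By Lemma 8, some set $W$ with $|W|\le C'q^4m^q$ meets all these polytopes, where $C'$ does not depend on $q$.

If $w\in v+P_\sigma$, then $\|w_k\|_\infty\le a+1$, and the input $u_w$ gives $\|x(kT)\|\le1+\sqrt d$ for all $k\le q$. It follows that $\|x(t)\|\le M$ on $[0,qT]$, with $M$ independent of $q$, $x(0)$ and $\sigma$. Thus $\{u_w:w\in W\}$ is $(qT,M,0)$-spanning.

Since $n_{\rm span}$ is nondecreasing in the horizon, letting $q\to\infty$ gives
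$$h(0)\le\frac1T\log_2\big((3\sqrt d)^dV_T\big).$$
Letting $T\to\infty$ gives $h(0)\le H(0)$. ∎

The speed of switching affects $n$ and $a$, but these enter only the constants $C'$ and $M$. The selection of an input from the list uses the future of $\sigma$, so the list does not define a coder–controller.

## V. Description of the coder–controller

We prove the logarithmic bound of Theorem 6, for $0<\tau_d\le1/2$. The coder simulates the ideal closed loop and records, for each mode, how much input the plant is still owed. These debts are paid by a bounded number of short pulses per block. Large pulses are sent only just after a switch, when the dwell time guarantees that the mode will not change.

### A. Parameters definition

Fix $\lambda'\in(\lambda,\mu_2)$ and $T\ge1$ with $De^{-\mu_2T}\le\frac12e^{-\lambda'T}$. Let $U=\max\{1,LD\}$. Let $\theta\in(0,1/2]$ be a constant, chosen below independently of $\tau_d$. Set
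$$\delta=\theta^2,\qquad n=\lceil UT/(\delta\tau_d)\rceil,\qquad\tau_s=T/n,\qquad P=\lceil cUT/\delta\rceil .$$
Then $U\tau_s\le\delta$ and $\tau_s\le\theta\tau_d\le\tau_d/2$. Choose $r_0$ with $K\subseteq r_0\mathbb B$, and let $r_k=r_0e^{-\lambda'kT}$.

We will show by induction that $\|x(kT)\|\le r_k$. All blocks $[kT,(k+1)T)$ are treated alike. We describe one of them, after shifting it to $[0,T)$ and dividing states and inputs by $r_k$, so that $\|x(0)\|\le1$.

### B. Coder and controller implementation

The block consists of the $n$ *slots* $[j\tau_s,(j+1)\tau_s)$. Let $\hat\sigma$ equal $\sigma(j\tau_s)$ on slot $j$. A *run* is a maximal sequence of consecutive slots of the block on which $\hat\sigma$ is constant.

The coder simulates, slot by slot,
$$\dot{\hat x}=A_{\hat\sigma}\hat x+B_{\hat\sigma}\hat u,\qquad\hat u=\varphi(\hat x,\hat\sigma),\qquad\hat x(0)=x(0).$$
By Assumption 1, $\|\hat x(t)\|\le De^{-\mu_2t}$ and $\|\hat u(t)\|\le U\|x(0)\|\le U$. The coder also computes the *debt* of each mode,
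$$z_i(t)=\int_0^t\mathbf 1_{\hat\sigma(s)=i}\,\big(\hat u(s)-u(s)\big)\,ds .$$

At time $j\tau_s$, it observes $i=\sigma(j\tau_s)$. It forms $\bar z$ by rounding each coordinate of $z_i(j\tau_s)$ toward zero to a multiple of $\delta$. It then sends a vector $p_j$, chosen as follows.

- **(a)** If slot $j$ opens a run, then $p_j=\bar z$.
- **(b)** If the current run began at least $\theta$ time units ago, then $p_j$ is $\bar z$ with each coordinate clipped to $[-\delta,\delta]$.
- **(c)** Otherwise, $p_j=0$.

The controller applies the constant input $u=p_j/\tau_s$ on slot $j$.

### C. Proof of correctness

*Part 1 (number of inputs).* A payment moves each coordinate of the debt toward zero without crossing it. So over slot $j$, the sum $\sum_i\|z_i\|_1$ increases by at most $cU\tau_s-\|p_j\|_1$. This sum starts at zero and is nonnegative, whence
$$\sum_j\|p_j\|_1\le cUT .$$
The vector $(p_j/\delta)_j\in\mathbb Z^{cn}$ therefore has $1$-norm at most $P$. In particular, a finite alphabet suffices. Such a vector is a sum of $P$ vectors, each zero or a signed basis vector. Hence at most $(2cn+1)^P$ inputs can occur in the block, and the counting rate is at most
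$$\frac PT\log_2(2cn+1)=O\big(\log_2(1/\tau_d)\big).$$

*Part 2 (the debts stay small).* After a slot of type (a), the debt of the current mode has $\infty$-norm at most $2\delta$. The slots of type (c) in a run last less than $\theta$ in total, and add at most $U\theta$. Over a slot of type (b), a coordinate of modulus at least $\delta$ does not grow, and any other coordinate ends with modulus at most $2\delta$. Inside a slot, the modulus exceeds its initial value by at most $\delta$. The debts of the other modes do not change. Thus
$$\|z_i(t)\|_\infty\le3\delta+U\theta\le(U+2)\theta\qquad\forall\,i,\ t\in[0,T]. \tag{5}$$

*Part 3 (little input goes to the wrong mode).* Call a slot *spoiled* if $\sigma\ne\hat\sigma$ somewhere on it. Spoiled slots have total length at most
$$(1+T/\tau_d)\,\tau_s\le2T\theta. \tag{6}$$

We have $p_0=0$. If slot $j\ge1$ has type (a), then a switch occurred in $((j-1)\tau_s,j\tau_s]$. Since $2\tau_s\le\tau_d$, this slot is not spoiled.

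A spoiled slot $j$ of type (b) has exactly one switch in $(j\tau_s,(j+1)\tau_s]$. It is therefore the last slot of its run, and that run is longer than $\theta$. There are at most $T/\theta$ such slots, and each has $\|p_j\|\le\sqrt c\,\theta^2$. Hence
$$\int_0^T\mathbf 1_{\sigma\ne\hat\sigma}\,\|u\|\,dt\le\sqrt c\,T\theta. \tag{7}$$

*Part 4 (contraction).* Let $y=x-\hat x+\sum_iB_iz_i$. Then $y(0)=0$ and
$$\dot y=A_\sigma y-A_\sigma\sum_iB_iz_i+(A_\sigma-A_{\hat\sigma})\hat x+(B_\sigma-B_{\hat\sigma})u .$$
By (5)–(7), the last three terms have $L^1$ norm $O(\theta)$ on $[0,T]$. Grönwall's inequality and (5) then give $\|x-\hat x\|\le C_1\theta$ on $[0,T]$, where $C_1$ depends only on the matrices, $D$, $U$ and $T$.

Choose $\theta$ so that $C_1\theta\le\frac12e^{-\lambda'T}$. Then $\|x(T)\|\le e^{-\lambda'T}$, which completes the induction. In the original units, $\|x(t)\|\le(D+1)r_k$ on block $k$. So, for a constant $M_1$,
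$$\|x(t)\|\le M_1e^{-\lambda't}\qquad\forall\,t\ge0. \tag{8}$$

*Part 5 (Lyapunov stability).* Let $\kappa=\delta/(UT)$. If $\|x(kT)\|<\kappa r_k$, then no debt coordinate reaches $\delta$ in block $k$, and the input vanishes there. As long as the input has been zero, $\|x(t)\|\le e^{\nu t}\|x(0)\|$.

If block $k$ is the first with a nonzero input, it follows that $\kappa r_k\le e^{\nu kT}\|x(0)\|$. Also, $\|x(t)\|\le(D+1)r_k$ for all $t\ge kT$. In all cases,
$$\|x(t)\|\le(D+1)\kappa^{-1}e^{\nu t}\|x(0)\|\qquad\forall\,t\ge0. \tag{9}$$
Take the geometric mean of (9) and (8) with weights $\beta=(\lambda'-\lambda)/(\lambda'+\nu)$ and $1-\beta$. This gives (2) with $g(r)$ proportional to $r^\beta$, and proves Theorem 6. ∎

The pulses can have amplitude of order $r_k/\tau_d$. Their number per block, and their total integral relative to $r_k$, are bounded independently of $\tau_d$.

## VI. Proof of the lower bounds

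We prove Theorem 7. In the plane, $V(F)=\max\{1,\|F\|,|\det F|\}$. For Example 2, we have $\|\Phi_\sigma(T)\|\le e^{47T}$ and $\det\Phi_\sigma(T)\le e^{46T}$, with equality for $\sigma\equiv1$. Since $\lambda<1$, Corollary 3 gives $h(\lambda)=(47+\lambda)/\ln2$.

For the two rates, we may assume $\tau_d>0$. The case $\tau_d=0$ follows by restricting to subclasses with arbitrarily small positive dwell time. Fix a coder–controller satisfying (2) and an initial state $x(0)\ne0$. Put
$$n=\lfloor1/\tau_a\rfloor\ge256,\qquad\ell=1/n\ge\tau_a,\qquad y(t)=e^tx(t).$$
In mode 3, $y$ is constant. In mode 4, it rotates at unit speed. In modes 1 and 2,
$$\dot y_1=48y_1+\varsigma e^tu,\qquad\dot y_2=0,$$
with $\varsigma=1$ and $\varsigma=-1$ respectively. If one of these two modes is used from a time $t$ with $y_1(t)\ne0$, then
$$y_1(t+s)=e^{48s}y_1(t)\big(1+\varsigma w_u(s)\big),\qquad w_u(s)=\frac1{y_1(t)}\int_0^se^{-48r}e^{t+r}u(t+r)\,dr. \tag{10}$$

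### A. Epochs

We build a signal on $[0,T)$, with $T=6q$, out of $q$ *epochs* of length $6$. Each epoch starts in mode 4, for a duration between $2\ell$ and $2\ell+\pi/2$, chosen so that $|y_1|=|y_2|$ at its end. A *middle phase* follows, using modes 1, 2 and 3 for at most $4+\ell$ time units. Mode 3 fills the remainder, which is longer than $2\ell$.

Each epoch will be declared a success or a failure. In a success, the middle phase will multiply $|y_1|$ by at least $e^7$, so the epoch multiplies $\|x\|$ by at least $e/\sqrt2$. In any epoch, $y_2$ is constant after the rotation, so $\|x\|$ is multiplied by at least $e^{-6}/\sqrt2$. With $f$ failures,
$$\ln\frac{\|x(T)\|}{\|x(0)\|}\ge\Big(1-\frac{\ln2}2\Big)q-7f .$$
By (2), the left side is negative for all large $q$, whatever the admissible signal. Therefore
$$f\ge q/11\qquad\text{for all large }q. \tag{11}$$
It remains to design middle phases in which failures cost information.

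### B. The data rate

Let the middle phase consist of $n$ half-open windows of length $\ell$. A window is *busy* if it contains a sampling time $j\tau_s$ with $|\mathcal E_j|\ge2$. Use mode 3 in busy windows. In any other window, the input is determined by what happened before the window. So we can choose $\varsigma$ with $\varsigma w_u(\ell)\ge0$, and by (10) this multiplies $|y_1|$ by at least $e^{48\ell}$. Switches are at least $\ell$ apart, so the signal is admissible.

Declare the epoch a success if at most $n/2$ windows are busy. Then $|y_1|$ is multiplied by at least $e^{24}$. Each failure contributes more than $n/2$ to $\sum_j\log_2|\mathcal E_j|$. By (11), the data rate is at least $n/132\ge1/(300\tau_a)$.

### C. The counting rate

We may assume that $\mathcal U_T$ is finite. Put $\eta=16\ell\le1/16$ and $\delta=\sqrt{\tau_d}\le1/16$.

Once the signal is built on $[0,t)$, let $\mathcal V(t)$ be the set of inputs in $\mathcal U_T$ that agree with the actual input on $[0,t)$. These sets decrease with $t$. Call $t$ *quiet* if more than a fraction $1-\delta$ of the members of $\mathcal V(t)$ coincide on $[t,t+\tau_d)$.

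The middle phase consists of $n$ *rounds*, unless it is aborted. Each round has three steps.

1. **Rest.** Use mode 3 for a time $2\ell$.
2. **Wait.** While the current time is not quiet, use mode 3 for a further time $\tau_d$. Abort the middle phase as soon as its total waiting time is at least $1$.
3. **Grow.** Let $t$ be the quiet time reached. For each $u\in\mathcal V(t)$, let $s_u$ be the first $s\in[\tau_d,\ell]$ with $|w_u(s)|\ge\eta$, and let the *type* of $u$ be the sign of $w_u(s_u)$. If there is no such $s$, let $s_u=\ell$ and let the type be $0$. Choose $\varsigma$ so that at most half of $\mathcal V(t)$ has type $-\varsigma$. Let $u$ be the input produced if the corresponding mode were kept forever, and keep that mode until $t+s_u$.

By causality, the input $u$ in step 3 is the actual input up to time $t+s_u$.

*Admissibility.* The middle phase lasts at most $2+(1+\tau_d)+1\le4+\ell$. Each stay in mode 3 or 4 lasts at least $2\tau_a$. Each stay in mode 1 or 2 lasts at least $\tau_d$, and no two of these are adjacent. An interval containing $k\ge1$ switches thus has length at least $2\tau_a\lfloor(k-1)/2\rfloor\ge(k-2)\tau_a$.

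So the signal is in $\mathcal S(\tau_a,2,\tau_d)$, and the same holds if it is frozen in its current mode at any moment. In particular, $\mathcal V(t)$ is never empty, and the input $u$ in step 3 belongs to it.

*Outcomes of step 3.* There are three cases.

- **Good:** $u$ has type $\varsigma$ or $0$. By (10), $|y_1|$ is multiplied by at least $1+\eta$. For type $0$, this follows from $e^{48\ell}(1-\eta)\ge(1+3\eta)(1-\eta)\ge1+\eta$.
- **Bad:** $u$ has type $-\varsigma$ and $s_u>\tau_d$. By continuity, $|w_u(s_u)|=\eta$, so $|y_1|$ is multiplied by at least $1-\eta$. All members of $\mathcal V(t+s_u)$ have type $-\varsigma$, so $|\mathcal V|$ is at least halved.
- **Fatal:** $u$ has type $-\varsigma$ and $s_u=\tau_d$. In this case, abort the middle phase. On $[t,t+\tau_d)$, the input $u$ differs from the majority that makes $t$ quiet, since otherwise that whole majority would have type $-\varsigma$. So $|\mathcal V|$ is multiplied by less than $\delta$.

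Good and bad rounds keep $y_1\ne0$, as (10) requires.

*Successes.* Declare the epoch a success if its middle phase is not aborted and has at most $n/4$ bad rounds. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, the quantity $\ln|y_1|$ then increases by at least
$$\frac{3n}4(\eta-\eta^2)-\frac n4(\eta+\eta^2)=8-\frac{256}n\ge7,$$
as required for (11).

*Failures.* Each waiting step multiplies $|\mathcal V|$ by at most $1-\delta$. If the phase is aborted for waiting, then $|\mathcal V|$ has been multiplied by at most
$$(1-\delta)^{1/\tau_d}\le e^{-1/\delta}\le\delta .$$
The other failures contain a fatal round or more than $n/4$ bad rounds. So every failure multiplies $|\mathcal V|$ by at most $\max\{\delta,2^{-n/4}\}$.

Since $\mathcal V(0)=\mathcal U_T$ and $\mathcal V(T)\ne\emptyset$, (11) gives, for all large $q$,
$$\frac1T\log_2|\mathcal U_T|\ge\frac1{66}\min\Big\{\frac12\log_2\frac1{\tau_d},\ \frac n4\Big\}.$$
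As $n\ge255/(256\,\tau_a)$, this completes the proof of Theorem 7. ∎

Neither lower bound restricts what the coder observes about the past. Both remain valid if it monitors the state and the mode continuously.

## VII. Numerical example

The system simulated in [1, Sec. V] has
$$A_1=\begin{bmatrix}0.1&-1\\1.5&0.1\end{bmatrix},\quad A_2=\begin{bmatrix}-0.5&2\\-1.5&0\end{bmatrix},\quad B_1=\begin{bmatrix}1\\1\end{bmatrix},\quad B_2=\begin{bmatrix}0\\1\end{bmatrix},$$
and satisfies Assumption 1 with $\mu_1=0$ and $\mu_2=0.15$. The coder–controllers reported there use $145$ bits/s for $\tau_a=1$ s and $523$ bits/s for $\tau_a=0.25$ s.

After the first coordinate is multiplied by $1.1$, the symmetric parts of both $A_i$ have all eigenvalues below $0.24$. Hence $\|\Phi_\sigma(T)\|\le1.1\,e^{0.24T}$. Also, $\det\Phi_\sigma(T)\le e^{0.2T}$, with equality for $\sigma\equiv1$. For $\lambda=0.1$, lengths thus grow at rate at most $0.34$ and areas at worst-case rate $0.4$. Corollary 3 gives
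$$h(0.1)=0.4/\ln2\approx0.58\ \text{bits/s}\qquad\text{for every }\tau_a>0 .$$

## VIII. Conclusions

Below the decay rate at which it becomes infinite, the stabilization entropy of an SLS with unknown switching signal equals the worst-case volume growth rate. The divergence of the data rate as the ADT shrinks is therefore a cost of causality, which open-loop spanning sets do not detect. For systems stabilizable by mode-dependent feedback under arbitrary switching, we found the worst-case order of this cost in both dwell times.

The lower bounds concern specific systems. We have not determined $R_\#$ or $R$ for every SLS, nor the entropy at the threshold decay rate itself.

## Appendix: Proof of Proposition 4

As in Section IV, we may take $\lambda=0$ and $K=\mathbb B$. Give the set $\mathcal P$ of relaxed signals the weak-$*$ topology of $L^\infty$, for which it is compact and metrizable. We use two standard facts.

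- Switching signals are dense in $\mathcal P$. To approximate $p$, use mode $i$ in each cell of a fine grid for a time equal to the integral of $p_i$ over that cell.
- For fixed $T$ and integrable $u$, the state $x(T)$ is continuous in $(x(0),p)$. Indeed, along a convergent sequence of such pairs the trajectories are bounded and equicontinuous. Each uniform limit point solves the limiting integral equation, whose solution is unique.

*(1) implies (2).* There is $M$ such that a finite $(T,M,\lambda')$-spanning set exists for every large $T$. Given $x(0)\in\mathbb B$ and $p\in\mathcal P$, take switching signals converging to $p$. One input of the spanning set serves infinitely many of them. By continuity, it gives $\|x(T)\|\le Me^{-\lambda'T}$ for $p$. Now let $T\to\infty$. Other initial states follow by scaling.

*(2) implies (1).* For each pair $(T,u)$, the set of $(x(0),p)\in\mathbb B\times\mathcal P$ with $\|x(T)\|<1/2$ is open. These sets cover a compact space, so finitely many pairs $(T_1,u_1),\dots,(T_n,u_n)$ suffice.

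Given $x(0)\in\mathbb B$ and a switching signal, concatenate pieces $k=0,1,\dots$, where piece $k$ is $2^{-k}u_j$ applied for a time $T_j$, for a suitable $j$. The state has norm at most $2^{-k}$ at the start of piece $k$, and at most $M2^{-k}$ during it, for a fixed $M$. Hence $\|x(t)\|\le2Me^{-\lambda't}$ with $\lambda'=\ln2/\max_jT_j$. At most $n^{1+T/\min_jT_j}$ different inputs arise on $[0,T)$, so $h(\lambda')<\infty$. ∎
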